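\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\A{\mathcal{A}}

\title{A Direct Proof of Exact Relaxation for\\ $Z$-Tensor Complementarity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Luo, Qi and Xiu proved that a sparsest solution to a $Z$-tensor complementarity problem with a nonnegative right-hand side can be obtained by minimizing a linear function over the nonnegative solutions of a tensor equation. Their proof relies on the least element theory of $Z$-functions. A shorter proof, due to Guo, splits the tensor and shows that a fixed point iteration converges. In this paper, the theorem is proved in full from one sign inequality and the intermediate value theorem for a polynomial in one variable. The proof needs no splitting, iteration, induction or convergence argument, and it quotes no result on tensors, complementarity or fixed points.
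\end{abstract}

\section{Introduction}

A central question in compressed sensing is when the minimization of $\|x\|_0$, the number of nonzero components of $x$, can be replaced by that of the $\ell_1$ norm \cite{CT2005,D2006}. For complementarity constraints, the signs of the data may already decide this question. The linear case with a $Z$-matrix was treated by Shang, Zhang and Xiu \cite{SZX2014}. Luo, Qi and Xiu \cite{LQX2017} went on to consider, for a real tensor $\A$ of order $m$ and dimension $n$ and a vector $b\in\R^n$, the problem
$$(P_0)\qquad
\begin{array}{ll}
\min & \|x\|_0\\
{\rm s.t.} & x\geq 0,~~\A x^{m-1}-b\geq 0,~~\langle x,\A x^{m-1}-b\rangle=0,
\end{array}$$
together with its relaxation
$$(P_1)\qquad
\begin{array}{ll}
\min & e^Tx\\
{\rm s.t.} & x\geq 0,~~\A x^{m-1}-b=0.
\end{array}$$
Here $e=(1,\ldots,1)^T$ and $(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m}$. Their main result \cite[Theorem 3]{LQX2017} concerns a $Z$-tensor $\A$ and a vector $b\geq0$. It says that whenever $(P_0)$ is feasible, $(P_1)$ has exactly one optimal solution, and that this solution is optimal for $(P_0)$.

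The difficulty is to find a nonnegative solution of $\A x^{m-1}=b$ that lies below every point of
$$\F:=\{y\in\R^n:~y\geq0,~\A y^{m-1}-b\geq0\}.$$
We know of two earlier ways to do this. In \cite{LQX2017}, a Jacobian criterion shows that $\A x^{m-1}-b$ is a $Z$-function, the least element theorem for such functions \cite{T1974,FP2003} is quoted, and a separate proposition turns the complementarity system into an equation. The quoted theorem needs a proof of its own. The usual one shows that $\F$ is closed under componentwise minima, obtains a least element by compactness, and then establishes complementarity by a perturbation (see \cite[Section 3.11]{CPS1992} for the linear case). The later treatment in \cite{DD2023} takes the least element from \cite{LQX2017}.

The second way is due to Guo \cite[Theorem 1]{G2022}. It is the simplest earlier proof known to us and the closest to this paper. Guo writes $\A=\mathcal D-\mathcal B$, with $\mathcal D$ positive diagonal and $\mathcal B$ nonnegative, and defines a sequence by $\mathcal D x_{k+1}^{m-1}=\mathcal B x_k^{m-1}+b$ and $x_0=0$. One induction shows that the sequence increases, and another that it stays below every point of $\F$. The sequence therefore converges, and passing to the limit in the recurrence gives the solution.

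Is it necessary to approximate the solution in order to prove the theorem? The only possible candidate is the componentwise infimum of $\F$, and we show that it can be checked directly. In the $i$th equation, we fix all variables except the $i$th at this infimum and take the smallest nonnegative root. The vector of these roots is both a lower bound of $\F$ and a member of $\F$, so it is the infimum itself. Attainment of the infimum and the equation $\A x^{m-1}=b$ are thus obtained in a single step.

Two classical ideas are combined here. Solving the $i$th equation for the $i$th variable is a nonlinear Jacobi step, whose use for functions with this sign pattern goes back to Rheinboldt \cite{R1970}; see also Tamir \cite{T1974}. Comparing an infimum with its image in both directions is the device in the proof of the Knaster--Tarski theorem \cite{T1955}. We borrow these ideas, but use no theorem from those papers. The results proved below are known, and our contribution is the shorter route to them.

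Section 2 records the sign inequality. Section 3 identifies the least element of $\F$. Section 4 deduces the exact relaxation theorem and two corollaries, and Section 5 concludes.

Throughout, $m\geq2$, $[n]=\{1,\ldots,n\}$, and $\R^n_+$ is the nonnegative orthant. Inequalities between vectors are componentwise. We write $f_i(x):=(\A x^{m-1})_i-b_i$ for $i\in[n]$. Results of \cite{LQX2017} are numbered as in its arXiv version of May 2015.

\section{$Z$-Tensors and a Sign Inequality}

In this section, we recall $Z$-tensors and state the only property of them that will be used. In the terminology of \cite{R1970}, it says that $(f_1,\ldots,f_n)$ is off-diagonally antitone on $\R^n_+$.

\begin{definition}[see \cite{DQW2013}]
A tensor $\A=(a_{i_1\ldots i_m})$ is a $Z$-tensor if $a_{i_1\ldots i_m}\leq0$ whenever the indices $i_1,\ldots,i_m$ are not all equal.
\end{definition}

\begin{lemma}\label{sign}
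Let $\A$ be a $Z$-tensor. If $0\leq u\leq v$ and $u_i=v_i$, then $f_i(u)\geq f_i(v)$.
\end{lemma}

\noindent{\bf Proof.} The part $a_{i\ldots i}x_i^{m-1}-b_i$ of $f_i(x)$ has the same value at $u$ and at $v$. Every other term is a monomial with a nonpositive coefficient, so its value at $u$ is at least its value at $v$. \qed

\section{Least Solutions to $Z$-Tensor Complementarity Problems}

We now show that the infimum of $\F$ solves the tensor equation. The statement is that of \cite[Theorem 1]{G2022}.

\begin{theorem}\label{least}
Let $\A$ be a $Z$-tensor, $b\in\R^n_+$ and $\F\neq\emptyset$. Define $x^*\in\R^n_+$ by $x^*_i:=\inf\{y_i:y\in\F\}$. Then $\A(x^*)^{m-1}=b$.
\end{theorem}

\noindent{\bf Proof.} For $i\in[n]$, consider the polynomial
$$p_i(t):=f_i(x^*_1,\ldots,x^*_{i-1},t,x^*_{i+1},\ldots,x^*_n).$$
Every $y\in\F$ satisfies $0\leq x^*\leq y$, so Lemma \ref{sign} gives the two outer inequalities in
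$$p_i(0)\leq f_i(0)=-b_i\leq 0\leq f_i(y)\leq p_i(y_i).$$
Hence $p_i$ vanishes somewhere in $[0,y_i]$. Let $z_i$ be its smallest nonnegative zero (so $z_i=0$ if $p_i\equiv0$). Then $z\leq y$ for every $y\in\F$, that is, $z\leq x^*$.

Since $0\leq z\leq x^*$, Lemma \ref{sign} gives $f_i(z)\geq p_i(z_i)=0$ for all $i$. Thus $z\in\F$, and so $x^*\leq z$.

Therefore $z=x^*$, and $f_i(x^*)=p_i(z_i)=0$ for all $i$. \qed

\begin{remark}
Homogeneity was not used, and a small change proves the general least element theorem quoted in \cite{LQX2017}. Let $f_1,\ldots,f_n$ be any continuous functions on $\R^n_+$ with the property in Lemma \ref{sign}, and suppose that $\F=\{y\geq0:f_i(y)\geq0,~i\in[n]\}$ is nonempty. Define $x^*$ and $p_i$ as above, and put $z_i:=\min\{t\geq0:p_i(t)\geq0\}$. This closed set contains $y_i$ for every $y\in\F$, so $z\leq x^*$. Then $f_i(z)\geq p_i(z_i)\geq0$, so $x^*=z\in\F$. By continuity and the minimality of $z_i$, either $z_i=0$ or $p_i(z_i)=0$, which says that $x_i^*f_i(x^*)=0$.
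\end{remark}

\section{Exact Relaxation}

The theorem of Luo, Qi and Xiu follows, because the feasible sets of $(P_0)$ and $(P_1)$ are both contained in $\F$.

\begin{theorem}[{\cite[Theorem 3]{LQX2017}}]\label{exact}
Let $\A$ be a $Z$-tensor and $b\in\R^n_+$. Suppose that $(P_0)$ is feasible, or merely that $\F\neq\emptyset$. Then $(P_1)$ has a unique optimal solution, and this solution is optimal for $(P_0)$.
\end{theorem}

\noindent{\bf Proof.} The vector $x^*$ of Theorem \ref{least} is nonnegative and satisfies $\A(x^*)^{m-1}=b$, so it is feasible for both problems. Any feasible point $y$ of either problem lies in $\F$, so $0\leq x^*\leq y$. Consequently $\|x^*\|_0\leq\|y\|_0$, and $e^Tx^*<e^Ty$ unless $y=x^*$. \qed

\medskip
This completes the proof of the main theorem. We close with the two extensions considered in \cite{LQX2017}. The first uses the following characterization from \cite{DQW2013}: a $Z$-tensor $\A$ is a strong $M$-tensor if and only if $\A d^{m-1}>0$ for some $d>0$.

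\begin{corollary}
If $\A$ is a strong $M$-tensor, then the conclusion of Theorem \ref{exact} holds for every $b\in\R^n_+$.
\end{corollary}

\noindent{\bf Proof.} As in \cite[Corollary 2]{G2022}, take $d$ as above. For large $t>0$ we have $\A(td)^{m-1}=t^{m-1}\A d^{m-1}\geq b$, so $\F\neq\emptyset$. \qed

\medskip
For the second, given an $n\times n$ matrix $P$, let $P\A$ be the tensor with entries $\sum_{j=1}^nP_{i_1j}a_{ji_2\ldots i_m}$, so that $(P\A)x^{m-1}=P(\A x^{m-1})$.

\begin{corollary}\label{perm}
Suppose that $P\A$ is a $Z$-tensor for some permutation matrix $P$, that $b\in\R^n_+$, and that $\F\neq\emptyset$. Then the conclusion of Theorem \ref{exact} holds.
\end{corollary}

\noindent{\bf Proof.} Replacing $(\A,b)$ by $(P\A,Pb)$ changes neither $\F$ nor the solutions of $\A x^{m-1}=b$, and $Pb\geq0$. Theorem \ref{least} therefore gives $\A(x^*)^{m-1}=b$, and the proof of Theorem \ref{exact} applies unchanged. \qed

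\begin{remark}
In the setting of Corollary \ref{perm}, \cite[Corollary 4]{LQX2017} also describes the solution of $(P_0)$ as unique. This additional assertion can fail. Take $m=n=2$, $\A x=(x_2,x_1)^T$ and $b=(1,0)^T$. The feasible points of $(P_0)$ are $(0,t)^T$ with $t\geq1$, and all of them are optimal. The main theorem of \cite{LQX2017} makes no such assertion and is unaffected.
\end{remark}

\section{Conclusions}

The exact relaxation theorem for $Z$-tensor complementarity problems has been proved by checking that the componentwise infimum of $\F$ solves the tensor equation. Compared with \cite{LQX2017}, the proof dispenses with the Jacobian criterion, the quoted least element theorem and the equivalence between the complementarity system and the equation. Compared with \cite{G2022}, it replaces the splitting, the sequence, the two inductions and the passage to the limit by the choice of one root in each coordinate. The argument is an existence proof; to compute $x^*$, one can use the iterations of \cite{G2022}.

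\end{document}
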